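\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{On a limit to non-signaling assistance missed by\\ Information Causality and by every finite NPA level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frenkel and Weiner suggested that a ceiling on the help given by a non-signaling resource to a noiseless classical channel might serve as a physical principle. The ceiling they proposed, in terms of alphabet size, has since been refuted. We give one that holds for every bipartite quantum state: in a game where the receiver has no input, one assisted bit raises the expected reward by at most half the largest root-mean-square difference between the rewards of two answers. This implies Tsirelson's bound on the CHSH expression.

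Our main result is that the usual principles do not imply this ceiling, even jointly. For every $k$ and $\varepsilon>0$ we construct an almost quantum resource that lies in level $k$ of the NPA hierarchy and respects Information Causality (in either direction, with any number of identically oriented copies, adaptive wirings and additional finite-dimensional entanglement). Yet it lets one bit win, with probability $1-\varepsilon$, a game in which an entanglement-assisted bit wins with probability at most $\cos^2(\pi/8)+\varepsilon$. Thus Information Causality in this sense, Macroscopic Locality, Local Orthogonality, Non-trivial Communication Complexity and No Advantage for Nonlocal Computation, taken together with any fixed NPA level, do not determine the bipartite quantum correlations even approximately.
\end{abstract}

\section{Introduction}

A non-signaling resource carries no messages, but it can make a message more useful. For a noiseless classical channel the effect is easy to overlook, because the Shannon capacity stays the same whatever the resource. It becomes visible when the channel is used once, to simulate a noisy channel \cite{CLMW}.

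Frenkel and Weiner \cite{FW} measured the effect by the number of unassisted letters needed to replace an assisted channel. They proved that four letters replace a bit assisted by a maximally entangled state, and guessed that $n^2$ letters replace $n$ letters assisted by any quantum state. Nothing of the kind holds for general non-signaling resources, so they suggested that such a law might be a principle of nature, comparable to Information Causality \cite{IC}. The guess has recently been disproved by Tavakoli \cite{Tav}: no finite alphabet replaces an entanglement-assisted trit.

The question behind the guess remains. Is there a natural limit on the help to a noiseless channel that all quantum states obey, but other resources do not? If so, does it say anything that the known principles do not say already? We answer both questions in the affirmative, using a single bit.

\subsection{Game interpretation}

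As in \cite{FW}, a \emph{game} consists of finite sets $X$ and $Y$, a probability distribution on $X$, and a reward function $R:X\times Y\to\mathbb R$. Alice learns the random input $x$ and sends one letter to Bob. He has no input of his own, and gives an answer $y$. Define the \emph{blind value} and the \emph{diameter} of the game by
\[
v=\max_{y}\E_x R(x,y),\qquad
\Delta=\max_{y,y'}\Big(\E_x\big(R(x,y)-R(x,y')\big)^2\Big)^{1/2}.
\]
The \emph{gain} of a strategy is its expected reward minus $v$.

An unassisted bit lets Alice pick the better of two answers agreed in advance. Since $\max(s,t)=(s+t)/2+|s-t|/2$, such a bit satisfies
\begin{equation}\label{DB}
\text{gain}\le\Delta/2 .
\end{equation}
Equality holds when Bob has to guess a fair coin seen by Alice. We call \eqref{DB} the \emph{diameter bound}. The principle we consider is that assistance does not change it: \emph{one bit of advice is worth at most half the diameter of the game.}

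For an example, let the answers be boxes, and let $x$ describe which of them hold a treasure. Suppose that each box holds one with probability $1/2$, and that any two boxes are nearly independent. Then $v=1/2$ and $\Delta^2\approx1/2$. An unassisted bit finds a treasure with probability about $3/4$, and \eqref{DB} allows about $(2+\sqrt2)/4=\cos^2(\pi/8)$. These are the classical and quantum values of the CHSH game.

We show in Theorem~\ref{quantum} that every quantum state obeys the diameter bound, while general non-signaling resources obey it with $\Delta/\sqrt2$ in place of $\Delta/2$. Theorem~\ref{char} describes exactly which resources with two outputs for Alice and two inputs for Bob obey it. They are all macroscopically local, so Tsirelson's bound follows.

\subsection{Entanglement vs.\ resources obeying the known principles}

Several principles have been put forward to exclude resources such as Popescu--Rohrlich boxes \cite{PR}. Besides Information Causality, they include Non-trivial Communication Complexity \cite{NTCC}, No Advantage for Nonlocal Computation \cite{NLC}, Macroscopic Locality \cite{ML} and Local Orthogonality \cite{LO}. Navascu\'es, Guryanova, Hoban and Ac\'in \cite{AQ} asked whether these together single out the quantum correlations. They showed that the last four hold throughout the larger set of \emph{almost quantum} correlations, a low level of the Navascu\'es--Pironio--Ac\'in (NPA) hierarchy \cite{NPA}.

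Information Causality has turned out to behave differently. Das Bhowmik and Banik \cite{DB} found almost quantum correlations that violate it, and Chaturvedi and Paw{\l}owski \cite{CP} found violations at every finite NPA level. Conversely, Pompili and Weilenmann \cite{PW} gave correlations outside the almost quantum set that respect it for any number of copies, so it does not single out quantum theory on its own. Each of the two tests therefore catches resources that the other one misses. One might hope that Information Causality together with a high enough NPA level comes close to the quantum set.

Our main result, Theorem~\ref{main}, is that it does not. For each $k$, there are resources that pass level $k$, respect Information Causality in the many-copy sense of Section~\ref{prelim}, and let one bit win a game of nearly independent boxes almost with certainty. Asymptotically, they violate the diameter bound as much as any non-signaling resource can. The gap to the quantum value does not shrink as $k$ grows.

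The resource is simple. Bob chooses one of two binary codes and receives a random word of it. Alice chooses a position and receives a slightly noisy copy of the letter in that position. The codes are far apart, which is what the diameter bound detects. They agree on all polynomials of low degree, and we show that this hides the difference from the other tests.

Some of our tools have well-known sources. The positivity used in Theorem~\ref{quantum} underlies the relaxations of \cite{BFS,SV}, and the same bilinear form appears in the closing remark of \cite{FW}. Fooling a semidefinite hierarchy by parity constraints that are invisible in low degree goes back to Grigoriev \cite{Gri}; here the difficulty is that a single measurement of Bob reveals his whole word. We glue representations by an elementary version of the product of completely positive maps \cite{Boca}. For Information Causality, the closest earlier work is \cite{PW}, which uses a contraction criterion. We use the concavity test for less noisy channels \cite{vD} in one direction, and an entropic analogue of the dense model theorem \cite{RTTV} in the other.

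\section{Preliminaries}\label{prelim}

All alphabets are finite and logarithms are natural. A \emph{resource} is a conditional distribution $\omega(a,b|l,r)$, where Alice has input $l$ and output $a$, and Bob has input $r$ and output $b$. It is \emph{non-signaling} if neither party's marginal depends on the other's input.

Following \cite{FW}, we write $C_n^\omega$ for the set of channels $\mathcal N(y|x)$ obtained as follows. Alice, knowing $x$, uses her part of $\omega$ and then sends one of $n$ letters. Bob, knowing the letter, uses his part and then outputs $y$. The union of these sets over all non-signaling $\omega$ is $C_n^{NS}$. The union over the resources realized by measuring a bipartite quantum state is $C_n^{BQ}$, and assistance by shared randomness gives $C_n^{SR}$. By \cite[Section~2]{FW}, each $\mathcal N\in C_n^{BQ}$ has the form
\begin{equation}\label{BQ}
\mathcal N(y|x)=\sum_{r=1}^n\tr E^r_y\beta^{(x)}_r ,
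\end{equation}
where $(E^r_y)_y$ is a partition of unity (POVM) for each $r$, and the operators $\beta_r^{(x)}\ge0$ sum over $r$ to a density operator $\rho$ independent of $x$. The dimension may be infinite.

\paragraph{The NPA hierarchy.}
Let $\mathcal A$ be the unital $*$-algebra freely generated by one projective measurement $(f^l_a)_a$ for each input of Alice. Define $\mathcal B$, with generators $e^r_b$, in the same way for Bob. Let $\mathcal A_k$ and $\mathcal B_k$ be the spans of the products of at most $k$ generators. We write $\omega\in\mathcal Q_k$ if there is a linear functional $\varphi$ on $\mathcal A_{2k}\otimes\mathcal B_{2k}$ such that
\[
\varphi(f^l_a\otimes e^r_b)=\omega(a,b|l,r),\qquad
\varphi(p^*p)\ge0\quad\text{for all }p\in\mathcal A_k\otimes\mathcal B_k .
\]
The set $\mathcal Q_k$ is convex, is invariant under relabeling the outputs of any input, and contains the quantum resources. It is contained in the usual $k$-th level of \cite{NPA}, which bounds the total degree. It is also contained in $\mathcal Q_1$, the almost quantum set. By \cite{AQ}, the latter is closed under wirings and satisfies the four principles of \cite{NTCC,NLC,ML,LO}.

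\paragraph{Information Causality.}
Let Alice and Bob share a finite-dimensional quantum state and finitely many independent copies of $\omega$. The copies are identically oriented: Alice holds all the first parts and Bob all the second parts. A \emph{procedure} of a party is a finite rooted tree. At each inner node the party either applies a quantum instrument to his or her system, or feeds a specified input to a specified copy not used before. The outcome selects the next node.

Either party may be the sender. The sender gets data $Z=(Z_1,\dots,Z_J)$ with an arbitrary joint distribution and runs a procedure depending on $Z$. Its leaf determines the input to a classical channel of Shannon capacity $c$, with output $M$. The receiver gets an index $j$ and runs a procedure that may depend on $j$, on $M$ and on $Z_{<j}=(Z_1,\dots,Z_{j-1})$. Its leaf, together with $M$, is denoted by $G_j$. We say that $\omega$ \emph{respects Information Causality} if all such protocols, in both directions, satisfy
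\begin{equation}\label{IC}
\sum_{j=1}^J I(Z_j:G_j\,|\,Z_{<j})\le c .
\end{equation}
For independent data, each term is at least $I(Z_j:G_j)$. So \eqref{IC} includes the original inequality of \cite{IC} and its version for noisy channels \cite{MP}.

For positive semidefinite matrices we put $\ent A=\tr A\log A$ and $D(A\|B)=\ent A-\tr A\log B$. We use the joint convexity of $D$, the chain rule, and the data processing inequality. We also use the standard fact that a channel of capacity $c$ has an output distribution $p$ such that
\begin{equation}\label{radius}
D(p_i\|p)\le c\quad\text{for every input letter } i,
\end{equation}
where $p_i$ is the output distribution given $i$.

Finally, we need Stahl's theorem \cite{Stahl}, formerly the BMV conjecture. For Hermitian matrices $A$ and $B$, there is a finite positive measure $\gamma$ of compact support such that
\begin{equation}\label{BMV}
\tr e^{A+tB}=\int e^{ts}\,d\gamma(s)\qquad(t\in\mathbb R).
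\end{equation}
The theorem is usually stated for semidefinite $B$. Adding a multiple of $\one$ to $B$ gives the general case.

\section{The diameter bound}

We first check that quantum theory obeys the bound. The proof works for any number of letters.

\begin{Th}\label{quantum}
In every game, the gain of a channel in $C_n^{BQ}$ is at most $\frac{n-1}{\sqrt{2n}}\,\Delta$. In a suitable game, this value is attained without assistance. The gain of a channel in $C_2^{NS}$ is at most $\Delta/\sqrt2$.
\end{Th}

\begin{proof}
In \eqref{BQ} we have $0\le\beta^{(x)}_r\le\rho$, so we may write $\beta^{(x)}_r=\rho^{1/2}F_r\rho^{1/2}$ with a POVM $(F_r)_r$ depending on $x$. On bounded self-adjoint operators, consider the form
\[
\langle A,B\rangle=\tr A\rho^{1/2}B\rho^{1/2}.
\]
It is real, symmetric and positive semidefinite. Moreover, $\langle\one,\one\rangle=1$, and $\langle A,B\rangle\ge0$ whenever $A,B\ge0$.

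Put $H_r=\sum_yR(x,y)E^r_y$. From $\langle E^r_y,E^r_{y'}\rangle\ge0$ and $2st\le s^2+t^2$ we get $\|H_r\|^2\le\sum_yR(x,y)^2\langle E^r_y,\one\rangle$. Hence
\[
\|H_r-H_s\|^2\le\sum_{y,y'}\langle E^r_y,E^s_{y'}\rangle\big(R(x,y)-R(x,y')\big)^2 .
\]
The weights on the right form a probability distribution that does not depend on $x$. Therefore $\E_x\|H_r-H_s\|^2\le\Delta^2$.

Let $\bar H$ be the average of the $H_r$. The expected reward given $x$ is
\[
\sum_r\langle F_r,H_r\rangle=\langle\one,\bar H\rangle+\sum_r\langle F_r-\one/n,\,H_r-\bar H\rangle .
\]
The first term has mean at most $v$. For the second, note that
\[
\sum_r\|F_r-\one/n\|^2=\sum_r\|F_r\|^2-\frac1n\le\frac{n-1}n
\]
and
\[
\E_x\sum_r\|H_r-\bar H\|^2=\frac1n\sum_{r<s}\E_x\|H_r-H_s\|^2\le\frac{n-1}2\Delta^2 .
\]
The Cauchy--Schwarz inequality gives the first claim. If Bob has to guess a uniformly random element of $\{1,\dots,n\}$, then $\Delta^2=2/n$ and the unassisted gain is $1-1/n$, so equality holds.

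Now let $\mathcal N\in C_2^{NS}$. Let $q$ be the distribution of Bob's answer when he is handed an independent fair bit instead of the message. It does not depend on $x$, and $\mathcal N(y|x)\le2q(y)$. Thus $|\mathcal N(y|x)-q(y)|\le q(y)$. With $\bar R(x)=\sum_yq(y)R(x,y)$, the gain is at most
\[
\E_x\sum_yq(y)\,|R(x,y)-\bar R(x)|\le\Big(\frac12\sum_{y,y'}q(y)q(y')\,\E_x\big(R(x,y)-R(x,y')\big)^2\Big)^{1/2}\le\frac{\Delta}{\sqrt2}.\qedhere
\]
\end{proof}

Next, consider a resource that can be attached directly to a bit: Alice's output $a$ and Bob's input $r$ are both signs. For real functions $f,g$ of Bob's output, set
\[
L_l(f,g)=\sum_{a,b}a\,\big(f(b)\,\omega(a,b|l,+)+g(b)\,\omega(a,b|l,-)\big).
\]

\begin{Th}\label{char}
Let $\omega$ be a non-signaling resource with $a,r\in\{\pm1\}$. The channels in $C_2^\omega$ satisfy \eqref{DB} in all games if and only if Bob's two marginals have a coupling $\pi(b,b')$ such that
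\begin{equation}\label{coupling}
L_l(f,g)^2\le\E_\pi\big(f(b)+g(b')\big)^2\qquad\text{for all }l,f,g .
\end{equation}
In that case $\omega$ is macroscopically local. If, in addition, Bob's output is a sign and all marginals of $\omega$ are uniform, then these conditions hold if and only if $\omega$ is quantum.
\end{Th}

\begin{proof}
Give Alice an extra input $l=0$ whose output is always $1$. This does not change $C_2^\omega$, and \eqref{coupling} holds at $l=0$ for every coupling.

Assume \eqref{coupling}. By linearity it suffices to treat deterministic codings. If Bob's input does not depend on the message, then the channel lies in $C_2^{SR}$, and \eqref{DB} holds. Otherwise we may identify the message with his input. For a given $x$, the message is then $\pm a$ for some input $l$, possibly $l=0$. Let $f(b)$ and $g(b)$ be the rewards when Bob gets $b$ after the message $+$ and $-$, respectively. The expected reward given $x$ is
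\[
\tfrac12L_0(f,g)\pm\tfrac12L_l(f,-g).
\]
The first term has mean at most $v$. By \eqref{coupling} and the Cauchy--Schwarz inequality, the second has mean at most $\Delta/2$.

Conversely, assume \eqref{DB}. Take any finitely supported random triple $(l,f,g)$ with $L_l(f,g)=1$. We claim that
\begin{equation}\label{sep}
\max_{b,b'}\E\big(f(b)+g(b')\big)^2\ge1 .
\end{equation}
Consider the following game. With a small probability $\delta$ Alice gets this random triple, and otherwise she gets the triple $(0,\frac12,\frac12)$. She also gets an independent uniform sign $s$. The answer $(+,b)$ earns $sf(b)$ and the answer $(-,b)$ earns $-sg(b)$, so $v=0$. Let Alice input $l$ and send $r=sa$, and let Bob input $r$ and answer $(r,b)$. The expected reward given the triple is $L_l(f,g)/2=1/2$, whence $\Delta\ge1$. Two answers with the same sign have squared distance $O(\delta)$. The answers $(+,b)$ and $(-,b')$ have squared distance $1-\delta+\delta\,\E(f(b)+g(b'))^2$. This proves \eqref{sep}.

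By \eqref{sep}, the convex hull of the functions $(f(b)+g(b'))^2$, taken over the triples with $L_l(f,g)=1$, misses the open convex set of functions that are everywhere less than $1$. A separating functional must be nonnegative. After normalization it is a probability distribution $\pi$, and it satisfies \eqref{coupling} by homogeneity. Apply \eqref{coupling} with $l=0$ to $(1+tf,tg)$ and let $t\to0$ from both sides. This gives $L_0(f,g)=\E_\pi(f(b)+g(b'))$, so $\pi$ is a coupling.

By \eqref{coupling}, we have $L_l(f,g)=\langle\alpha_l,f(b)+g(b')\rangle$ for some $\alpha_l\in L^2(\pi)$ of norm at most $1$. Adding a component orthogonal to $L^2(\pi)$, we make it a unit vector. The vectors $1$, $(1+a\alpha_l)/2$, and the indicators of the values of $b$ and of $b'$ then form a certificate for the usual first NPA level. This is equivalent to Macroscopic Locality \cite{ML}. If Bob's output is a sign, then the correlators are the inner products of the unit vectors $\alpha_l$ with the unit vectors $b$ and $b'$. By Tsirelson's theorem \cite{Tsi}, such correlators have a quantum realization with uniform marginals. The reverse implication is Theorem~\ref{quantum}.
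\end{proof}

In particular, the diameter bound limits the CHSH expression to $\|b+b'\|_\pi+\|b-b'\|_\pi\le2\sqrt2$.

\section{Main result}

We now build resources that break the diameter bound and pass the other tests. Let $\Omega=\{\pm1\}^m$, a group under coordinatewise multiplication, with characters $\chi_S(h)=\prod_{l\in S}h_l$. Let $C_+\subset\Omega$ be a subgroup and $C_-$ another coset of it. Let $\mu_\pm$ be the uniform distribution on $C_\pm$. We assume that these have \emph{strength} $d\ge1$, meaning that
\[
\E_{\mu_\pm}\chi_S=0\qquad\text{for }1\le|S|\le d .
\]
For $0\le\kappa<1$, define
\begin{equation}\label{box}
\omega_\kappa(a,h|l,r)=\mu_r(h)\,\frac{1+\kappa\,a\,h_l}2\qquad(1\le l\le m,\quad a,r\in\{\pm1\},\quad h\in C_r).
\end{equation}
Alice's marginal is uniform and Bob's is $\mu_r$, so $\omega_\kappa$ is non-signaling. We show that it passes each test once $d$ is large enough.

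\subsection{Passing a level of the hierarchy}

Fix $k$. We shall write down an operator model in which the two parties almost commute on short words, and then remove the error by adding noise. Bob has very many outputs, so the error must be measured in a way that does not depend on their number.

Discard one of the generators $e^r_h$ for each sign $r$, and call the remaining ones \emph{letters} of sign $r$. A \emph{word} is a product of letters of alternating signs. The words of length at most $2k$, including the empty one, form a basis of $\mathcal B_{2k}$. A $*$-representation of $\mathcal B$ is an assignment of projections to the letters in which distinct letters of the same sign are orthogonal. For a linear functional $\psi$ on $\mathcal B_{2k}$, put
\[
\|\psi\|=\inf\big\{\|\xi\|\,\|\eta\|:\ \psi(b)=\langle\xi,\pi(b)\eta\rangle\text{ on }\mathcal B_{2k}\text{ for some $*$-representation }\pi\big\}.
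\]
This quantity is homogeneous, and direct sums show that it is subadditive.

\begin{Lemma}\label{chain}
Let the letters of sign $r$ act as mutually orthogonal projections on a Hilbert space $\mathcal H_r$. Let $r_1,\dots,r_n$ be alternating signs, where $1\le n\le2k$. Let $X_j:\mathcal H_{r_{j+1}}\to\mathcal H_{r_j}$ be contractions, and let $\xi\in\mathcal H_{r_1}$ and $\eta\in\mathcal H_{r_n}$. Define
\[
\psi(e_1\cdots e_n)=\langle\xi,e_1X_1e_2\cdots X_{n-1}e_n\eta\rangle
\]
on words with sign pattern $(r_1,\dots,r_n)$, and $\psi=0$ on all other words of length at most $2k$. Then $\|\psi\|\le c_k\|\xi\|\|\eta\|$, where $c_k$ depends only on $k$.
\end{Lemma}

\begin{proof}
We may assume that $\xi$ and $\eta$ are unit vectors. On $\mathbb C\oplus\mathcal H_{r_1}\oplus\dots\oplus\mathcal H_{r_n}\oplus\mathbb C$, let $J$ be the self-adjoint block tridiagonal operator with zero diagonal and with superdiagonal $\xi^*,X_1,\dots,X_{n-1},\eta$. Then $\|J\|\le2$. Let $\alpha$ and $\beta$ be the standard unit vectors of the first and the last summand. For a letter $e$, let $\tilde e$ act as $e$ on the summands of its own sign and as zero on all others.

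For $|t|\le1/3$, give the space the new inner product $\langle\cdot,(\one+tJ)\,\cdot\rangle$, and put $\pi_t(e)=\tilde e(\one+tJ)$. These operators are self-adjoint for the new inner product. Also $\tilde eJ\tilde e'=0$ for letters of the same sign, since $J$ only links neighboring summands. So $\pi_t$ is a $*$-representation, and $\alpha,\beta$ are still unit vectors.

We have $\tilde e\alpha=\tilde e\beta=0$, and $\tilde e\tilde e'=0$ for letters of opposite signs. Hence, for a word of any length $i\le2k$,
\[
\langle\alpha,(\one+tJ)\,\pi_t(e_1\cdots e_i)\beta\rangle=t^{i+1}\langle\alpha,J\tilde e_1J\cdots\tilde e_iJ\beta\rangle .
\]
This defines a functional of norm at most $1$ which is a polynomial in $t$ of degree at most $2k+1$. Its coefficient of $t^{n+1}$ is $\psi$, because $n+1$ factors $J$ can lead from $\beta$ to $\alpha$ only along the superdiagonal. By Lagrange interpolation, this coefficient is a linear combination of the values at $2k+2$ fixed points of $[-1/3,1/3]$, with weights bounded in terms of $k$.
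\end{proof}

\begin{Prop}\label{npa}
For every $k$ and $0<\kappa<1$ there is a constant $c_0=c_0(k,\kappa)$ such that $\omega_\kappa\in\mathcal Q_k$ whenever $m\ge2$ and $d\ge c_0\log m$.
\end{Prop}

\begin{proof}
Put $\lambda=(1+\kappa)/2$ and $\sigma=\sqrt{1-\lambda^2}$. Let $L\ge2k$ be an integer to be chosen later, and assume that $d\ge2L+4k$. Implied constants depend only on $k$ and $\kappa$.

\emph{The approximate model.}
Let $\mathcal K$ be the Hilbert space with orthonormal basis $\chi_S$, $|S|\le L+2k$. Let $\mathcal H_r$ be the $L^2$ space of a pair $(h,\epsilon)$, where $h\sim\mu_r$ and, independently, $\epsilon\in\Omega$ has independent coordinates of mean $\lambda$. The generator $e^r_h$ acts on $\mathcal H_r$ by multiplication with the indicator of the value $h$. Define
\[
V_r:\mathcal K\to\mathcal H_r,\qquad V_r\chi_S=\chi_S(h)\chi_S(\epsilon).
\]
By the assumption on $d$, the functions $\chi_S(h)$ occurring here are orthonormal. So $V_r$ is an isometry. For a letter $e=e^r_h$, put $\Phi(e)=V_r^*eV_r$. Its matrix entries are
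\begin{equation}\label{entries}
\langle\chi_S,\Phi(e^r_h)\chi_T\rangle=\mu_r(h)\,\lambda^{|S\triangle T|}\chi_{S\triangle T}(h),
\end{equation}
and they depend on $S$ and $T$ only through $S\triangle T$.

Let $P$ project $\mathcal K$ onto the span $\mathcal K_0$ of the $\chi_S$ with $|S|\le L$. Use $V_\pm$ to regard $\mathcal K_0$ as a subspace of both $\mathcal H_\pm$, and form
\[
\mathcal K_0\oplus(\mathcal H_+\ominus\mathcal K_0)\oplus(\mathcal H_-\ominus\mathcal K_0).
\]
Extending each letter of sign $r$ by zero outside $\mathcal H_r$ gives a $*$-representation $\pi$. The product of the projections onto $\mathcal H_+$ and $\mathcal H_-$ is the projection onto $\mathcal K_0$. Therefore, for $|S|,|T|\le2k$, the functionals $\Gamma_{S,T}(b)=\langle\chi_S,\pi(b)\chi_T\rangle$ are given on nonempty words by
\begin{equation}\label{Gamma}
\Gamma_{S,T}(e_1\cdots e_n)=\langle\chi_S,\Phi(e_1)P\Phi(e_2)P\cdots P\Phi(e_n)\chi_T\rangle .
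\end{equation}

\emph{Exponential weights.}
Define $\mathsf N$ on $\mathcal K$ by $\mathsf N\chi_S=|S|\chi_S$. The products of the variables $\hat\epsilon_l=(\epsilon_l-\lambda)/\sigma$ form an orthonormal basis for the functions of $\epsilon$. Let $\mathsf N'$ act on $\mathcal H_r$ by multiplying $f(h)\prod_{l\in S}\hat\epsilon_l$ by $|S|$. It commutes with the letters. Since $\epsilon_l=\lambda+\sigma\hat\epsilon_l$ and the $\chi_S(h)$ are orthonormal, we have $V_r^*x^{\mathsf N'}V_r=(\lambda^2+\sigma^2x)^{\mathsf N}$ for $x>0$. Thus
\[
U_r(x)=x^{\mathsf N'/2}\,V_r\,(\lambda^2+\sigma^2x)^{-\mathsf N/2}
\]
is an isometry. Put $w_0=2$. Given $w_j>1$, define $x_j>1$ and $w_{j+1}>1$ by
\[
w_j=\lambda^2+\sigma^2x_j,\qquad 1/w_{j+1}=\lambda^2+\sigma^2/x_j .
\]
With $\Lambda_j=w_j^{\mathsf N/2}$, we obtain
\begin{equation}\label{weights}
\Lambda_{j+1}\Phi(e)\Lambda_j^{-1}=U_r(1/x_j)^*\,e\,U_r(x_j)
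\end{equation}
for each letter $e$ of sign $r$. The number $w=\min_{j\le2k}w_j>1$ depends only on $k$ and $\kappa$.

\emph{The error.}
We claim that, if $S$, $T$ and $U=S\triangle T$ have at most $2k$ elements each, then
\begin{equation}\label{error}
\|\Gamma_{S,T}-\Gamma_{\emptyset,U}\|=O(w^{-L/2}).
\end{equation}
The two functionals agree on words of length $0$ and $1$. For longer words, expand \eqref{Gamma} in the basis of characters and translate all indices by $S$. By \eqref{entries}, the result is the formula for $\Gamma_{\emptyset,U}$ with $P$ replaced by the projection $P'$ onto the span of the $\chi_{S'}$ with $|S'\triangle S|\le L$. So, on words of length $n$, the difference is a telescoping sum of $n-1$ terms
\[
\langle\chi_\emptyset,\Phi(e_1)M_1\Phi(e_2)\cdots M_{n-1}\Phi(e_n)\chi_U\rangle .
\]
Here all $M_j$ are diagonal contractions, and one of them is $M_i=P'-P$. The part of this expression from $M_i$ onward equals
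\[
(M_i\Lambda_{n-i}^{-1})\,\big(\Lambda_{n-i}\Phi(e_{i+1})\Lambda_{n-i-1}^{-1}\big)\,M_{i+1}\cdots M_{n-1}\,\big(\Lambda_1\Phi(e_n)\Lambda_0^{-1}\big)\,\Lambda_0\chi_U .
\]
The operator $M_i$ vanishes in degrees up to $L-2k$, so $\|M_i\Lambda_{n-i}^{-1}\|\le w^{k-L/2}$. Also $\|\Lambda_0\chi_U\|\le2^k$. By \eqref{weights} and the definition of $\Phi$, all other operators standing between the letters are contractions. Apply Lemma~\ref{chain} to each length, each of the two sign patterns, and each $i$. Summing gives \eqref{error}.

\emph{Removing the error.}
Send Alice's generator $f^l_a$ to the function $(1+a\chi_{\{l\}})/2$ on $\Omega$. This is a $*$-homomorphism that does not increase degrees, so it suffices to define a functional on its image. For $|U|\le2k$ and $b\in\mathcal B_{2k}$, put
\[
\varphi(\chi_U\otimes b)=\tfrac12\big(\Gamma_{\emptyset,U}(b)+\Gamma_{U,\emptyset}(b)\big).
\]
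This functional is Hermitian. By \eqref{entries} it reproduces $\omega_\lambda$; for the two discarded generators this follows by subtraction. By \eqref{error}, for $|S|,|T|\le k$ we can write
\[
\varphi(\chi_{S\triangle T}\otimes b)-\Gamma_{S,T}(b)=\langle\xi_{ST},\pi_{ST}(b)\eta_{ST}\rangle,
\]
where $\|\xi_{ST}\|^2$ and $\|\eta_{ST}\|^2$ are $O(w^{-L/2})$. Define a positive functional on $\mathcal B$ by
\[
\theta(b)=\frac12\sum_{|S|,|T|\le k}\big(\langle\xi_{ST},\pi_{ST}(b)\xi_{ST}\rangle+\langle\eta_{ST},\pi_{ST}(b)\eta_{ST}\rangle\big).
\]
Then $\theta(\one)=O(m^{2k}w^{-L/2})$. For $p=\sum_{|S|\le k}\chi_S\otimes b_S$ with $b_S\in\mathcal B_k$, we get
\[
\varphi(p^*p)=\Big\|\sum_S\pi(b_S)\chi_S\Big\|^2+\sum_{S,T}\langle\pi_{ST}(b_S)\xi_{ST},\pi_{ST}(b_T)\eta_{ST}\rangle\ge-\sum_S\theta(b_S^*b_S).
\]
The last sum is $(\tau\otimes\theta)(p^*p)$, where $\tau$ is the uniform average over $\Omega$. Hence the functional $(\varphi+\tau\otimes\theta)/(1+\theta(\one))$ shows that the resource
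\[
\frac{\omega_\lambda(a,h|l,r)+\frac12\theta(e^r_h)}{1+\theta(\one)}
\]
lies in $\mathcal Q_k$. Average it over the relabelings $(a,h)\mapsto(g_la,gh)$ with $g\in C_+$. They preserve $\omega_\lambda$ and act transitively on each $C_r$, so the average is $\omega_{\lambda/(1+\theta(\one))}$. Choose $L=O(\log m)$ so that $\lambda/(1+\theta(\one))\ge\kappa$. Mixing with the product resource $\omega_0$ now gives $\omega_\kappa\in\mathcal Q_k$.
\end{proof}

\subsection{Respecting Information Causality}

Throughout this subsection we assume that
\begin{equation}\label{cond}
d\text{ is odd and }6\kappa^d\le1 .
\end{equation}
Let $u$ be the average of $\mu_+$, $\mu_-$ and their images under $h\mapsto-h$. We shall compare $\omega_\kappa$ with a shared random string $\zeta\sim u$. The two directions of communication need different arguments, but both rest on the following inequality.

\begin{Lemma}\label{moments}
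Let $A$ be an affine map from $\mathbb R^m$ to Hermitian matrices. Then
\[
\E_{h\sim\mu_r}F(\kappa h)\le\E_{\zeta\sim u}F(\zeta)\qquad(r=\pm1)
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $F(h)=\tr e^{A(h)}$;
\item[(b)] $F(h)=\langle y(h),A(h)^{-1}y(h)\rangle$, where $y$ is an affine vector-valued map and $A$ is positive definite on $\Omega$.
\end{itemize}
\end{Lemma}

\begin{proof}
Write $F(th)=\sum_jt^jF_j(h)$, where $F_j$ is a homogeneous polynomial of degree $j$. We first show that, for $h\in\Omega$, the series converges absolutely at $t=1$, and
\begin{equation}\label{tame}
F_j(h)\ge0\ \text{ for even }j\ge2,\qquad |F_j(h)|\le F_{j-1}(h)+F_{j+1}(h)\ \text{ for odd }j\ge3 .
\end{equation}
In case (a), formula \eqref{BMV} gives $F_j(h)=\int s^j\,d\gamma(s)/j!$. The even terms are nonnegative. For odd $j$, the Cauchy--Schwarz inequality gives $F_j^2\le\frac{j+1}jF_{j-1}F_{j+1}\le(F_{j-1}+F_{j+1})^2$.

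In case (b), the matrix $A(0)$ is positive definite, and after a congruence we may assume that $A(0)=\one$. Then $A(th)=\one+tT$, and $\|T\|<1$ because $\pm h\in\Omega$. Write $y(th)=(\one+tT)y_0+tz$. Then
\[
F(th)=\langle y_0,(\one+tT)y_0\rangle+2t\operatorname{Re}\langle y_0,z\rangle+t^2\langle z,(\one+tT)^{-1}z\rangle .
\]
So $F_j(h)=\langle z,(-T)^{j-2}z\rangle$ for $j\ge2$, and \eqref{tame} follows.

Put $m_j=\E_uF_j$. This is zero for odd $j$, since $u$ is symmetric. For $j\le d$ we have $\E_{\mu_r}F_j=m_j$, since both measures have strength $d$. For even $j\ge2$ we have $2m_j=\E_{\mu_+}F_j+\E_{\mu_-}F_j\ge\E_{\mu_r}F_j$. Both neighbors of an odd index $j>d$ are larger than $d$. Hence \eqref{tame} gives
\[
\E_{\mu_r}F(\kappa h)\le F(0)+\sum_{\substack{2\le j<d\\ j\text{ even}}}\kappa^jm_j+\sum_{\substack{j>d\\ j\text{ even}}}2\big(\kappa^{j-1}+\kappa^j+\kappa^{j+1}\big)m_j .
\]
By \eqref{cond}, every coefficient on the right is at most $1$.
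\end{proof}

Suppose first that Alice has used her part of $\omega_\kappa$, with input and output $s=(l,a)$. Bob's output on input $r$ then has the distribution $W_r$ below. We compare it with $W$:
\[
W_r(h|s)=\mu_r(h)(1+\kappa ah_l),\qquad W(\zeta|s)=u(\zeta)(1+a\zeta_l).
\]

\begin{Lemma}\label{noisy}
Consider any joint state of classical variables $Z,s$ and a finite-dimensional quantum system $\mathsf T$. Let $h$ and $\zeta$ be obtained from $s$ through $W_r$ and $W$. Then $I(Z:h\mathsf T)\le I(Z:\zeta\mathsf T)$.
\end{Lemma}

\begin{proof}
A state of $s\mathsf T$ is a family $\sigma=(\sigma_{l,a})$ of positive semidefinite matrices. Put
\[
A_\sigma(h)=\sum_{l,a}(1+ah_l)\sigma_{l,a},\qquad K_1(\sigma)=\E_{\mu_r}\ent A_\sigma(\kappa h),\qquad K_2(\sigma)=\E_u\ent A_\sigma(\zeta).
\]
Up to terms linear in $\sigma$, the functions $K_1$ and $K_2$ are the negative entropies of $h\mathsf T$ and $\zeta\mathsf T$. If $\sigma^z$ is the state given $Z=z$, the two mutual informations are therefore $\E K_i(\sigma^Z)-K_i(\E\sigma^Z)$ for $i=1,2$. It suffices to show that $K_2-K_1$ is convex. By continuity, we may check this where all $\sigma_{l,a}$ are positive definite. There $A_\sigma$ is positive definite on $\Omega$.

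For $A>0$ and Hermitian $B$, with the Hilbert--Schmidt inner product,
\[
\frac{d^2}{dt^2}\Big|_{t=0}\ent(A+tB)=\int_0^1\langle B,\mathcal L_{A,\vartheta}^{-1}B\rangle\,d\vartheta,\qquad\mathcal L_{A,\vartheta}(Y)=\vartheta AY+(1-\vartheta)YA .
\]
Indeed, in an eigenbasis of $A$ both sides equal $\sum_{i,j}|B_{ij}|^2(\log a_i-\log a_j)/(a_i-a_j)$, the quotient being $1/a_i$ when $a_i=a_j$. The operator $\mathcal L_{A,\vartheta}$ is positive definite and linear in $A$. For a Hermitian direction $\sigma'$, apply Lemma~\ref{moments}(b) to the operator $\mathcal L_{A_\sigma(h),\vartheta}$ and the vector $A_{\sigma'}(h)$, and integrate over $\vartheta$. This shows that the second derivative of $K_2-K_1$ in the direction $\sigma'$ is nonnegative.
\end{proof}

When Bob is the sender, we instead replace his output by a string whose reference distribution does not depend on his input.

\begin{Lemma}\label{lift}
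For any positive semidefinite matrices $(A_h)_{h\in C_r}$, there are positive semidefinite matrices $(B_\zeta)_{\zeta\in\operatorname{supp}u}$ such that $\E_u\ent B_\zeta\le\E_{\mu_r}\ent A_h$ and
\[
\E_uf(\zeta)B_\zeta=\E_{\mu_r}f(\kappa h)A_h\qquad\text{for every affine }f:\mathbb R^m\to\mathbb R .
\]
\end{Lemma}

\begin{proof}
The function $\phi(A)=\ent A-\tr A$ on positive semidefinite matrices is convex and has compact sublevel sets. Its Legendre transform is $H\mapsto\tr e^H$. For a tuple $\mathbf M=(M_0,\dots,M_m)$ of Hermitian matrices, let
\[
\Psi(\mathbf M)=\min\big\{\E_u\phi(B_\zeta):\ B_\zeta\ge0,\ \ \E_uB_\zeta=M_0,\ \ \E_u\zeta_lB_\zeta=M_l\ \ (1\le l\le m)\big\},
\]
with the value $+\infty$ if there is no such family. Then $\Psi$ is a proper convex function with compact sublevel sets, so it equals its double Legendre transform. Writing $H(\zeta)=H_0+\sum_l\zeta_lH_l$, we have $\Psi^*(\mathbf H)=\E_u\tr e^{H(\zeta)}$.

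Take $M_0=\E_{\mu_r}A_h$ and $M_l=\kappa\,\E_{\mu_r}h_lA_h$. For every $\mathbf H$, Lemma~\ref{moments}(a) gives
\[
\sum_{l=0}^m\tr H_lM_l=\E_{\mu_r}\tr H(\kappa h)A_h\le\E_{\mu_r}\phi(A_h)+\E_{\mu_r}\tr e^{H(\kappa h)}\le\E_{\mu_r}\phi(A_h)+\Psi^*(\mathbf H).
\]
Hence $\Psi(\mathbf M)\le\E_{\mu_r}\phi(A_h)$. A minimizing family $(B_\zeta)$ has the same mean trace as $(A_h)$, so it is as required.
\end{proof}

\begin{Prop}\label{causal}
If \eqref{cond} holds, then $\omega_\kappa$ respects Information Causality.
\end{Prop}

\begin{proof}
Consider a protocol with $N$ copies. The sender acts first. By non-signaling, we may assume that the sender uses every copy on every branch. Let $\mathsf Q$ be the receiver's quantum system and $\rho$ its initial reduced state. Let $p$ be as in \eqref{radius}.

We shall construct, for each value $z$ of the data, a state $\nu_z$ of a system $\boldsymbol\zeta M\mathsf Q$, where $\boldsymbol\zeta=(\zeta^1,\dots,\zeta^N)\in\Omega^N$ is classical, such that
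\begin{align}
I(Z_j:G_j\,|\,Z_{<j})&\le I(Z_j:\boldsymbol\zeta M\mathsf Q\,|\,Z_{<j})&&\text{for all }j,\label{goal1}\\
D(\nu_z\,\|\,u^{\otimes N}\otimes p\otimes\rho)&\le c&&\text{for all }z.\label{goal2}
\end{align}
This is enough. By \eqref{goal1} and the chain rule, the left side of \eqref{IC} is at most $I(Z:\boldsymbol\zeta M\mathsf Q)$. That is at most the mean relative entropy of $\nu_Z$ with respect to any fixed state, and hence at most $c$.

\emph{Alice sends.}
Let $s_i$ be her input and output on copy $i$. After she has finished, draw $\zeta^i$ from $W(\cdot|s_i)$, independently for each $i$. This defines $\nu_z$.

Since $\frac12W(\zeta|l,a)$ equals $u(\zeta)$ if $\zeta_l=a$ and is zero otherwise, the same state arises in another way. Draw $\boldsymbol\zeta\sim u^{\otimes N}$ in advance, and answer Alice's input $l$ to copy $i$ by $\zeta^i_l$. Consequently
\[
\nu_z=\sum_o q_o\,p_o\otimes\sigma_o,\qquad\sum_oq_o\sigma_o=u^{\otimes N}\otimes\rho ,
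\]
up to the order of the factors. Here $o$ is her leaf, $q_o$ its probability, $p_o$ the resulting distribution of $M$, and $\sigma_o$ the conditional state of $\boldsymbol\zeta\mathsf Q$. Joint convexity and \eqref{radius} give \eqref{goal2}.

For \eqref{goal1}, we prove a more general claim. Take any joint state of a classical variable $Z'$, variables $s_i$ for some set of copies, and a quantum system $\mathsf T$. Let Bob run a procedure on $\mathsf T$ and these copies, with leaf $G$. Then
\[
I(Z':G)\le I(Z':\boldsymbol\zeta\mathsf T).
\]
We use induction on the depth of the tree, the case of depth zero being trivial. Suppose that the root is an instrument, with outcome $o$ and output system $\mathsf T'$. Apply the induction hypothesis given each $o$, and then data processing:
\[
I(Z':G)=I(Z':o)+I(Z':G|o)\le I(Z':o\,\boldsymbol\zeta\mathsf T')\le I(Z':\boldsymbol\zeta\mathsf T).
\]
Suppose instead that the root feeds $r$ to copy $i$, with outcome $h$. Let $\boldsymbol\zeta'$ consist of the strings of the other copies. The same step gives $I(Z':G)\le I(Z':h\,\boldsymbol\zeta'\mathsf T)$. By Lemma~\ref{noisy}, applied to the system $\boldsymbol\zeta'\mathsf T$, this is at most $I(Z':\zeta^i\boldsymbol\zeta'\mathsf T)$. This proves the claim. Apply it given each value of $Z_{<j}$, with $Z'=Z_j$ and $\mathsf T=M\mathsf Q$, counting the reading of $M$ as the first instrument. We obtain \eqref{goal1}.

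\emph{Bob sends.}
Fix $z$. Let $\mathbf h=(h^1,\dots,h^N)$ be his outputs. Let $\tau(\mathbf h)$ be the state of $M\mathsf Q$ given $\mathbf h$, multiplied by the probability of $\mathbf h$. Call a function on $(\mathbb R^m)^N$ \emph{multi-affine} if it is affine in each of its $N$ vector arguments. We claim that there are positive semidefinite matrices $B(\boldsymbol\zeta)$ such that, with $\boldsymbol\zeta\sim u^{\otimes N}$,
\begin{equation}\label{model}
\E f(\boldsymbol\zeta)B(\boldsymbol\zeta)=\sum_{\mathbf h}f(\kappa\mathbf h)\tau(\mathbf h)\ \text{ for all multi-affine }f,\qquad
\E\,D\big(B(\boldsymbol\zeta)\,\|\,p\otimes\rho\big)\le c .
\end{equation}
We prove this by induction on the depth of Bob's tree, for all $N$ and all shared states. At depth zero we have $N=0$, and $B=\tau$ works by \eqref{radius}.

Suppose that the root is an instrument. The induction hypothesis gives a family for each outcome, with $\rho$ replaced by the conditional state of $\mathsf Q$. Average these families with the outcome probabilities. The conditional states average to $\rho$, so \eqref{model} follows from joint convexity.

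Suppose that the root feeds $r$ to copy $i$. The outcome $h$ has distribution $\mu_r$ and leaves $\rho$ unchanged. The induction hypothesis gives a family $A_h(\boldsymbol\zeta')$ for each $h$, where $\boldsymbol\zeta'$ refers to the other copies. For each fixed $\boldsymbol\zeta'$, apply Lemma~\ref{lift} to obtain $B(\zeta^i,\boldsymbol\zeta')$. The identity in \eqref{model} follows because $f$ is affine in $\zeta^i$. In the relative entropy, the mean of the term $\ent$ does not increase. The other term, and the support condition, depend only on the mean of the matrices, which is unchanged. This proves \eqref{model}.

By pinching, we may take each $B(\boldsymbol\zeta)$ to be block diagonal with respect to $M$. Now put
\[
\nu_z=\bigoplus_{\boldsymbol\zeta}u^{\otimes N}(\boldsymbol\zeta)B(\boldsymbol\zeta).
\]
Taking $f=1$ shows that this is a state, and \eqref{model} gives \eqref{goal2}.

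A leaf of Alice's procedure specifies an effect $E$ on $M\mathsf Q$ and a set of used copies $i$, with inputs $l_i$ and outputs $a_i$. Its probability is
\[
\sum_{\mathbf h}f(\kappa\mathbf h)\tr E\tau(\mathbf h),\qquad\text{where }\ f(\boldsymbol\zeta)=\prod_i\frac{1+a_i\zeta^i_{l_i}}2 .
\]
This $f$ is multi-affine. By \eqref{model}, the leaf has the same probability if Alice holds the state $\nu_z$ and reads off $\zeta^i_l$ whenever she would feed $l$ to copy $i$. So, given $Z_{<j}$, the variable $G_j$ can be produced by a measurement of $\boldsymbol\zeta M\mathsf Q$. Data processing gives \eqref{goal1}.
\end{proof}

\subsection{Breaking the diameter bound}

\begin{Th}\label{main}
For every $k\ge1$ and $0<\varepsilon<1/2$ there are a non-signaling resource $\omega$, with two outputs for Alice and two inputs for Bob, and a game with rewards $0$ and $1$, with $v=1/2$ and $\Delta^2\le1/2+\varepsilon$, such that:
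\begin{itemize}
\item[(i)] $\omega\in\mathcal Q_k$. In particular, $\omega$ is almost quantum, and so satisfies Macroscopic Locality, Local Orthogonality, Non-trivial Communication Complexity and No Advantage for Nonlocal Computation.
\item[(ii)] $\omega$ respects Information Causality: inequality \eqref{IC} holds in both directions, for any number of identically oriented copies used adaptively together with any finite-dimensional entangled state.
\item[(iii)] Some channel in $C_2^\omega$ wins the game with probability $1-\varepsilon$. The winning probability is at most $(2+\sqrt2)/4+\varepsilon$ on $C_2^{BQ}$, and at most $3/4+\varepsilon$ on $C_2^{SR}$.
\end{itemize}
\end{Th}

\begin{proof}
Put $\kappa=1-2\varepsilon$. For each $m\ge2$, let $d$ be the least odd integer with $d\ge c_0(k,\kappa)\log m$ and $6\kappa^d\le1$. Then $d=O(\log m)$. We show in the Appendix that, for large $m$, there are cosets $C_\pm$ of strength $d$ and a game with $v=1/2$ and $\Delta^2\le(1+\varepsilon)/2$ that one bit assisted by $\omega=\omega_\kappa$ wins with probability $(1+\kappa)/2=1-\varepsilon$.

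Propositions~\ref{npa} and \ref{causal} give (i) and (ii). By Theorem~\ref{quantum}, the winning probability on $C_2^{BQ}$ is at most $1/2+\Delta/2\le(2+\sqrt2)/4+\varepsilon$. Since the rewards are $0$ and $1$, the better of two fixed answers wins with probability at most $1/2+\Delta^2/2\le3/4+\varepsilon$.
\end{proof}

As $\varepsilon\to0$, the ratio of gain to diameter in (iii) tends to $1/\sqrt2$. By Theorem~\ref{quantum}, no non-signaling resource achieves more.

\begin{Rem}
The proof of Theorem~\ref{quantum} uses little about quantum theory. It needs vectors for the outcomes that reproduce the probabilities as inner products, sum to one fixed unit vector for each measurement, and have nonnegative inner products throughout. These are the constraints of the first level of the hierarchy of Berta, Fawzi and Scholz \cite{BFS}, who observed that nonnegativity between two measurements of the same party is qualitatively different from the NPA constraints. Theorem~\ref{main} shows that no fixed NPA level implies their first level, even approximately.

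The resource in Theorem~\ref{main} depends on $k$. This is unavoidable: a resource lying in every $\mathcal Q_k$ has a commuting-operator model \cite{NPA}, and so satisfies the constraints of \cite{BFS}. We have not proved \eqref{IC} for protocols that mix copies of $\omega$ with copies whose two ends are exchanged. Nor do we claim that adding the diameter bound to the other principles singles out the quantum set.
\end{Rem}

\appendix

\section{The ``nearly independent boxes'' game}

Fix $0<\varepsilon<1/2$, let $d=O(\log m)$, and put $t=\lceil d\log_2m\rceil+1=O(\log^2m)$. Choose $g_0,g_1,\dots,g_t\in\Omega$ independently and uniformly. Let $C_+$ be the subgroup generated by $g_1,\dots,g_t$, and let $C_-=g_0C_+$.

There are at most $m^d$ sets $S$ with $1\le|S|\le d$. Each corresponding character is trivial on $C_+$ with probability $2^{-t}$. So, with probability at least $1/2$, none of them is. Then they all average to zero on every coset, and $\mu_\pm$ have strength $d$.

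The product $g$ of any nonempty subfamily of $g_0,\dots,g_t$ is uniformly distributed. By Hoeffding's inequality, all these products satisfy $|\sum_lg_l|\le\varepsilon m$, where $g_l$ now denotes the $l$-th coordinate of $g$, except with probability at most $2^{t+2}e^{-\varepsilon^2m/2}$. This tends to zero. For large $m$ we may therefore fix a choice with both properties. None of the products is the identity, so $C_+\ne C_-$, and
\begin{equation}\label{far}
\Big|\sum_{l=1}^mh_lh'_l\Big|\le\varepsilon m\qquad\text{for all distinct }h,h'\in C_+\cup C_- .
\end{equation}

The game has one box for each element of $Y=C_+\cup C_-$. Alice's input is a uniformly random pair $(l,s)$, with $1\le l\le m$ and $s\in\{\pm1\}$. A box $h\in C_r$ holds a treasure if and only if $h_l=rs$, and the players win if Bob chooses such a box. Each box holds a treasure with probability $1/2$, so $v=1/2$. By \eqref{far}, exactly one of two distinct boxes $h\in C_r$ and $h'\in C_{r'}$ holds a treasure with probability
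\[
\frac12\Big(1-\frac{rr'}m\sum_lh_lh'_l\Big)\le\frac{1+\varepsilon}2 .
\]
Hence $\Delta^2\le(1+\varepsilon)/2$.

To play with $\omega_\kappa$, Alice inputs $l$, obtains $a$, and sends the bit $r=as$. Bob inputs $r$ and chooses the box $h$ that he obtains. They win exactly when $h_l=a$. By \eqref{box}, this has probability
\[
\sum_{a=\pm1}\mu_{as}\{h:h_l=a\}\,\frac{1+\kappa}2=\frac{1+\kappa}2 .
\]

\begin{thebibliography}{99}\small

\bibitem{BFS} M. Berta, O. Fawzi and V. B. Scholz, Quantum bilinear optimization, \emph{SIAM J. Optim.} 26 (2016), 1529--1564.

\bibitem{Boca} F. Boca, Free products of completely positive maps and spectral sets, \emph{J. Funct. Anal.} 97 (1991), 251--263.

\bibitem{NTCC} G. Brassard, H. Buhrman, N. Linden, A. A. M\'ethot, A. Tapp and F. Unger, Limit on nonlocality in any world in which communication complexity is not trivial, \emph{Phys. Rev. Lett.} 96 (2006), 250401.

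\bibitem{CP} A. Chaturvedi and M. Paw{\l}owski, Information causality defeats every finite NPA level, arXiv:2611.21371.

\bibitem{CLMW} T. S. Cubitt, D. Leung, W. Matthews and A. Winter, Zero-error channel capacity and simulation assisted by non-local correlations, \emph{IEEE Trans. Inf. Theory} 57 (2011), 5509--5523.

\bibitem{DB} A. Das Bhowmik and M. Banik, Almost-quantum correlations violate information causality, arXiv:2610.41444.

\bibitem{vD} M. van Dijk, On a special class of broadcast channels with confidential messages, \emph{IEEE Trans. Inf. Theory} 43 (1997), 712--714.

\bibitem{FW} P. E. Frenkel and M. Weiner, On entanglement assistance to a noiseless classical channel, \emph{Quantum} 6 (2022), 662.

\bibitem{LO} T. Fritz, A. B. Sainz, R. Augusiak, J. B. Brask, R. Chaves, A. Leverrier and A. Ac\'in, Local orthogonality as a multipartite principle for quantum correlations, \emph{Nat. Commun.} 4 (2013), 2263.

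\bibitem{Gri} D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, \emph{Theoret. Comput. Sci.} 259 (2001), 613--622.

\bibitem{NLC} N. Linden, S. Popescu, A. J. Short and A. Winter, Quantum nonlocality and beyond: limits from nonlocal computation, \emph{Phys. Rev. Lett.} 99 (2007), 180502.

\bibitem{MP} N. Miklin and M. Paw{\l}owski, Information causality without concatenation, \emph{Phys. Rev. Lett.} 126 (2021), 220403.

\bibitem{AQ} M. Navascu\'es, Y. Guryanova, M. J. Hoban and A. Ac\'in, Almost quantum correlations, \emph{Nat. Commun.} 6 (2015), 6288.

\bibitem{NPA} M. Navascu\'es, S. Pironio and A. Ac\'in, A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations, \emph{New J. Phys.} 10 (2008), 073013.

\bibitem{ML} M. Navascu\'es and H. Wunderlich, A glance beyond the quantum model, \emph{Proc. R. Soc. A} 466 (2010), 881--890.

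\bibitem{IC} M. Paw{\l}owski, T. Paterek, D. Kaszlikowski, V. Scarani, A. Winter and M. \.Zukowski, Information causality as a physical principle, \emph{Nature} 461 (2009), 1101--1104.

\bibitem{PW} M. Pompili and M. Weilenmann, Information causality does not single out the set of quantum correlations, arXiv:2610.06604.

\bibitem{PR} S. Popescu and D. Rohrlich, Quantum nonlocality as an axiom, \emph{Found. Phys.} 24 (1994), 379--385.

\bibitem{RTTV} O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan, Dense subsets of pseudorandom sets, \emph{Proc. 49th FOCS} (2008), 76--85.

\bibitem{SV} J. Sikora and A. Varvitsiotis, Linear conic formulations for two-party correlations and values of nonlocal games, \emph{Math. Program.} 162 (2017), 431--463.

\bibitem{Stahl} H. R. Stahl, Proof of the BMV conjecture, \emph{Acta Math.} 211 (2013), 255--290.

\bibitem{Tav} A. Tavakoli, Unbounded advantage of adaptivity in entanglement-assisted communication, arXiv:2611.11333.

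\bibitem{Tsi} B. S. Tsirelson, Quantum analogues of the Bell inequalities. The case of two spatially separated domains, \emph{J. Soviet Math.} 36 (1987), 557--570.

\end{thebibliography}

\end{document}
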